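\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\mO}{\mathcal O}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\DeclareMathOperator{\proj}{proj}
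\DeclareMathOperator{\dist}{dist}

\title{Condition Numbers Multiply: Optimal Complexity of Smooth Minimax Problems under Kurdyka--\L{}ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kurdyka--\L{}ojasiewicz (K\L{}) inequality is a standard substitute for convexity in minimax optimization. We determine the first-order oracle complexity of smooth minimax problems in which one player or both satisfy it, for all exponents in $[1/2,1]$ and against all randomized algorithms. Under the two-sided Polyak--\L{}ojasiewicz condition, reducing the duality gap from $\Delta$ to $\epsilon$ takes $\Theta(\kappa_{\x}\kappa_{\y}\log(\Delta/\epsilon))$ queries, with or without constraints. Under strong convexity and concavity, the corresponding factor is only $\sqrt{\kappa_{\x}\kappa_{\y}}$. For every other pair of exponents $\theta_{\x},\theta_{\y}$, finding an $\epsilon$-saddle point takes $\Theta(\epsilon^{1-4\theta_{\x}\theta_{\y}})$ queries. In particular, gradient-dominated games cost $\Theta(\epsilon^{-3})$, against $\Theta(\epsilon^{-1})$ for convex-concave games. Under a one-sided condition with exponent $\theta$, finding an $\epsilon$-game stationary point takes $\Theta(\epsilon^{-4\theta})$ queries, so the known rate of smoothed gradient descent ascent methods is optimal. The lower bounds rest on a smooth game of naming the larger number, which keeps both players supplied with large gradients that reveal nothing about the solution.
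\end{abstract}

\noindent\textbf{Keywords:} Smooth Minimax Optimization, Kurdyka--\L{}ojasiewicz Inequality, Oracle Complexity

\section{Introduction}\label{sec:intro}
We ask how many gradient evaluations are needed to solve
\begin{equation}\label{eq:prob}
\min_{\x\in\X}\max_{\y\in\Y}f(\x,\y),\tag{P}
\end{equation}
where $\X$ and $\Y$ are closed convex sets and $f$ has a Lipschitz gradient. In applications such as robust least squares and competitive reinforcement learning, the useful structure is often that a player's gradient controls that player's suboptimality \citep{yang2020,daskalakis2020}. This is the Kurdyka--\L{}ojasiewicz (K\L{}) condition. Its exponent $\theta=1/2$ gives the Polyak--\L{}ojasiewicz (P\L{}) condition, and $\theta=1$ gives gradient dominance.

\citet{zheng2025} classify instances of \eqref{eq:prob} by whether each player's problem is convex or concave (C), satisfies a K\L{} condition, or has no such structure (NC). They require a general-purpose method to attain the optimal complexity once the structure is known. For C-C problems this complexity is $\Theta(\epsilon^{-1})$ \citep{nemirovski2004,zhang2022}, and for game stationarity in NC-C problems the deterministic complexity is now known to be $\Theta(\epsilon^{-5/2})$ \citep{panzhengli2026}. For the K\L{} classes, they could compare only with the best known upper bounds. Two questions remain.

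The first concerns problems in which \emph{both} players satisfy a K\L{} condition. Stationary points are then global saddle points, as in the C-C case. Can they be found as quickly? Under the two-sided P\L{} condition, \citet{yang2020} obtained $\mO(\kappa_{\x}\kappa_{\y}^2\log(1/\epsilon))$ for alternating gradient descent ascent (GDA). \citet{chen2022} improved the polynomial factor to $\kappa_{\x}\kappa_{\y}$ at the cost of a second logarithm, and \citet{rankawat2026} recently studied the dependence on the coupling strength. The best lower bound we know of is inherited from minimization and is only linear in $\max\{\kappa_{\x},\kappa_{\y}\}$ \citep{yue2023}.

The second concerns the \emph{one-sided} condition. For $\theta\ge1/2$, smoothed GDA and its doubly smoothed variants have the rate $\mO(\epsilon^{-4\theta})$ for game stationarity \citep{lizhuso2025,zheng2023,zheng2025}. Is this exponent optimal? The closest result is that of \citet{panli2026}. They prove the deterministic lower bound $\Omega(\kappa\epsilon^{-2})$ for $\theta=1/2$ and for stationarity of the value function, matching \citet{yang2022}. Bounds for the value function need not carry over to game stationarity: for NC-C problems the two notions have different exponents \citep{panzhengli2026}.

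We answer both questions. Over all randomized first-order algorithms, the complexity is
\begin{enumerate}[label=(\roman*)]
\item $\Theta(\kappa_{\x}\kappa_{\y}\log(\Delta/\epsilon))$ for saddle points under the two-sided P\L{} condition;
\item $\Theta(\epsilon^{1-4\theta_{\x}\theta_{\y}})$ for saddle points under any other pair of exponents in $[1/2,1]$;
\item $\Theta(\epsilon^{-4\theta})$ for game stationary points under a one-sided exponent $\theta\in[1/2,1]$.
\end{enumerate}
Table~\ref{tab:results} compares these with earlier work. Our main contribution is the lower bounds. The upper bounds follow from a restarted variant of smoothed GDA.

The usual way to multiply two lower bounds is to insert a dual chain into every link of a primal chain \citep{li2021,zhang2021,panli2026}. The primal player then waits, with no useful gradient, while the dual player works. A two-sided K\L{} condition forbids this, since a player far from a best response must \emph{always} have a large gradient. For $\theta>1/2$ the same obstacle arises for game stationarity, because a waiting state would already be a solution.

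We remove the obstacle with a \emph{race}, a smooth version of the game in which the larger number wins \citep{wald1945}. Its use of a shift is inspired by Lipschitz maps without approximate fixed points \citep{lin1985}. A player who is not ahead can make progress at a constant rate until the race ends. Yet the range, diameter and smoothness of the race do not depend on its length. We attach races to the waiting states of two opposing chains. We then join the chains by a homogeneous formula that preserves both K\L{} inequalities at every feasible point.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Setting & Earlier upper bound & Earlier lower bound & This paper\\
\midrule
P\L{}-P\L{}$^\star$ & $\tilde\mO(\kappa_{\x}\kappa_{\y})$ \citep{chen2022} & $\Omega(\max\{\kappa_{\x},\kappa_{\y}\}\log\frac\Delta\epsilon)$ \citep{yue2023} & $\Theta(\kappa_{\x}\kappa_{\y}\log\frac\Delta\epsilon)$\\
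K\L{}-K\L{}$^\star$ & & & $\Theta(\epsilon^{1-4\theta_{\x}\theta_{\y}})$\\
NC-K\L{}, K\L{}-NC & $\mO(\epsilon^{-4\theta})$ \citep{zheng2023,zheng2025} & $\Omega(\epsilon^{-2})$ \citep{carmon2020} & $\Theta(\epsilon^{-4\theta})$\\
\bottomrule
\end{tabular}}
\caption{Oracle complexity for exponents in $[1/2,1]$. Rows marked $\star$ concern saddle points, and the last row concerns game stationarity. The second row excludes $\theta_{\x}=\theta_{\y}=1/2$.}
\label{tab:results}
\end{table}

\noindent\textbf{Notation.} We write $a_+=\max\{a,0\}$, $\proj_{\X}$ for the projection onto $\X$, and $\mathcal N_{\X}$ for its normal cone. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. Let $\phi(\x)=\sup_{\y\in\Y}f(\x,\y)$ and $\psi(\y)=\inf_{\x\in\X}f(\x,\y)$. The \emph{gaps} and \emph{slopes} at $(\x,\y)$ are
\begin{align*}
\mG_{\x}&=f(\x,\y)-\psi(\y),& s_{\x}&=\dist(\bm0,\nabla_{\x}f(\x,\y)+\mathcal N_{\X}(\x)),\\
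\mG_{\y}&=\phi(\x)-f(\x,\y),& s_{\y}&=\dist(\bm0,-\nabla_{\y}f(\x,\y)+\mathcal N_{\Y}(\y)).
\end{align*}
The duality gap is $\mG=\mG_{\x}+\mG_{\y}$. A player's slope equals the largest rate at which that player can improve $f$ along a tangent direction of norm at most one. Squared slopes add over Cartesian products.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:main} states the algorithm and the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:existing} draws consequences for existing methods, and Section~\ref{sec:conclusion} concludes. The appendix contains the smoothness estimates and the removal of constraints.

\section{Main Results}\label{sec:main}
The following assumption is in force throughout.
\begin{assumption}\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz on $\X\times\Y$, and a point $(\x^0,\y^0)\in\X\times\Y$ with $\mG(\x^0,\y^0)\le\Delta$ is given.
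\end{assumption}

\subsection{Switched Smoothed GDA}
The upper bounds use the regularized function $F(\x,\y,\z)=f(\x,\y)+L\|\x-\z\|^2$ of \citet{zhang2020}. Algorithm~\ref{alg} makes one query per iteration and updates one of the three blocks.

\begin{algorithm}[ht]
\caption{Switched Smoothed GDA}\label{alg}
\begin{algorithmic}
\STATE Input thresholds $a,b>0$. Set $(\x,\y,\z)=(\x^0,\y^0,\x^0)$.
\LOOP
\STATE $\x^+=\proj_{\X}(\x-\frac1{3L}\nabla_{\x}F(\x,\y,\z))$ and $\y^+=\proj_{\Y}(\y+\frac1{4L}\nabla_{\y}f(\x,\y))$;
\STATE \textbf{if} $L\|\x^+-\x\|>b$ \textbf{then} $\x\leftarrow\x^+$;
\STATE \textbf{else if} $L\|\y^+-\y\|>28b$ \textbf{then} $\y\leftarrow\y^+$;
\STATE \textbf{else if} $L\|\x-\z\|>a$ \textbf{then} $\z\leftarrow\z+(\x-\z)/10$;
\STATE \textbf{else return} $(\x^+,\y^+)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Results}
\begin{definition}[Solutions and complexity]
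A feasible pair is an $\epsilon$-saddle point ($\epsilon$-SP) if $\mG\le\epsilon$, and an $\epsilon$-game stationary point ($\epsilon$-GS) if $s_{\x},s_{\y}\le\epsilon$. An algorithm knows $\X$, $\Y$, the initial point and the parameters of the class. It queries $(f,\nabla f)$ at feasible points chosen by arbitrary measurable randomized rules. The \emph{complexity} of a task is the least number of queries with which some algorithm succeeds with probability at least $1/2$ on every instance of the class, in every finite dimension.
\end{definition}

\begin{assumption}[Dual K\L{} condition]\label{ass:dual}
For given $\tau_{\y}>0$ and $\theta_{\y}\in[1/2,1]$, we have $\tau_{\y}\mG_{\y}^{\theta_{\y}}\le s_{\y}$ on $\X\times\Y$.
\end{assumption}
\begin{assumption}[Primal K\L{} condition]\label{ass:primal}
For given $\tau_{\x}>0$ and $\theta_{\x}\in[1/2,1]$, we have $\tau_{\x}\mG_{\x}^{\theta_{\x}}\le s_{\x}$ on $\X\times\Y$.
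\end{assumption}

These are the K\L{} conditions of \citet{zheng2025}, here with exponents in $[1/2,1]$. Define the condition numbers at accuracy $e$ by
\[
\kappa_{\x}(e)=\max\{1,L\tau_{\x}^{-2}e^{1-2\theta_{\x}}\},\qquad \kappa_{\y}(e)=\max\{1,L\tau_{\y}^{-2}e^{1-2\theta_{\y}}\},
\]
and put
\[
\mK(e)=\min\big\{\kappa_{\x}(e)^{2\theta_{\y}}\kappa_{\y}(e),\ \kappa_{\x}(e)\kappa_{\y}(e)^{2\theta_{\x}}\big\}.
\]

\begin{theorem}[Complexity of K\L{}-K\L{} problems]\label{thm:two}
Consider the class defined by Assumptions~\ref{ass:dual} and~\ref{ass:primal}.
\begin{enumerate}[label=(\roman*)]
\item {\rm(Upper bound)} With restarts, Algorithm~\ref{alg} finds an $\epsilon$-SP in at most $C\sum_{j\ge0:\,8^j\epsilon<\Delta}\mK(8^j\epsilon)$ queries.
\item {\rm(Lower bound)} If $\Delta\ge8\epsilon$ and $\kappa_{\x}(\epsilon),\kappa_{\y}(\epsilon)\ge C$, the complexity of finding an $\epsilon$-SP is at least $c\,\mK(\epsilon)$. This holds even on compact sets of diameter $\mO(\sqrt{\epsilon/L})$.
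\end{enumerate}
\end{theorem}

\begin{remark}
For $\Delta=8\epsilon$ the bounds agree in all parameters up to an absolute constant. The two entries of $\mK$ correspond to the choice of which player to smooth, and the theorem shows that the better choice is optimal. If $\theta_{\x}\theta_{\y}>1/4$ and the other parameters are fixed, the sum in (i) is dominated by a geometric series. The complexity is then $\Theta(\epsilon^{1-4\theta_{\x}\theta_{\y}})$ as $\epsilon\to0$. In this limit, the hypothesis $\kappa(\epsilon)\ge C$ is automatic for an exponent above $1/2$, and it means $L/\tau^2\ge C$ for the exponent $1/2$.
\end{remark}

When both exponents equal $1/2$, every term of the sum is necessary.

\begin{theorem}[Complexity of P\L{}-P\L{} problems]\label{thm:pl}
Suppose Assumptions~\ref{ass:dual} and~\ref{ass:primal} hold with $\theta_{\x}=\theta_{\y}=1/2$. If $\kappa_{\x},\kappa_{\y}\ge C$ and $\Delta\ge32\epsilon$, the complexity of finding an $\epsilon$-SP is
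\[
\Theta\big(\kappa_{\x}\kappa_{\y}\log(\Delta/\epsilon)\big).
\]
This holds for problems with compact $\X,\Y$, and also for unconstrained problems.
\end{theorem}

\begin{theorem}[Complexity of NC-K\L{} and K\L{}-NC problems]\label{thm:one}
Suppose Assumption~\ref{ass:dual} holds with $(\tau_{\y},\theta_{\y})=(\tau,\theta)$. If $\kappa_{\y}(\Delta)\ge C$ and $\epsilon^2\le cL\Delta$, the complexity of finding an $\epsilon$-GS is
\[
\Theta\left(\frac{L^{1+2\theta}\Delta}{\tau^2\epsilon^{4\theta}}\right).
\]
The lower bound holds even on compact sets of diameter $\mO(\sqrt{\Delta/L})$ with $\max f-\min f\le\Delta$. Exchanging the players gives the same result under Assumption~\ref{ass:primal}.
\end{theorem}

\section{Proof of Main Results}\label{sec:proof}
Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:blocks} develops the components of the hard instances. Sections~\ref{sec:twosided} and~\ref{sec:onesided} prove the two-sided and one-sided lower bounds.

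\subsection{Proof of the Upper Bounds}\label{sec:upper}
We use the Lyapunov function of \citet{zhang2020} and an error bound of the kind introduced by \citet{lizhuso2025}.

\begin{proposition}[Descent estimate]\label{prop:upper}
Suppose Assumption~\ref{ass:dual} holds, and let $b=10^{-5}\min\{a,\tau_{\y}(a^2/L)^{\theta_{\y}}\}$. Algorithm~\ref{alg} stops within $1+3L\Delta/b^2$ iterations. Its output satisfies $s_{\x}\le3a$, $s_{\y}\le a$ and $\mG_{\y}\le a^2/L$.
\end{proposition}
\begin{proof}
Let $d(\y,\z)=\min_{\x\in\X}F(\x,\y,\z)$ and $p(\z)=\min_{\x\in\X}\{\phi(\x)+L\|\x-\z\|^2\}$, with minimizers $\x(\y,\z)$ and $\x(\z)$. Both objectives are $L$-strongly convex, and $\x(\cdot,\z)$ is $1$-Lipschitz. Evaluating each objective at the minimizer of the other gives
\begin{equation}\label{eq:eb}
\tfrac L2\|\x(\z)-\x(\y,\z)\|^2\le p(\z)-d(\y,\z)\le\mG_{\y}(\x(\y,\z),\y).
\end{equation}
Write $\hat\x=\x(\y,\z)$. Expand $F(\x',\cdot,\cdot)$ in the perturbed variable, use $F(\x',\y,\z)\ge d(\y,\z)+\frac L2\|\x'-\hat\x\|^2$, and minimize over $\x'$. This yields
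\begin{equation}\label{eq:dlower}
\begin{aligned}
d(\y+\bv,\z)&\ge d(\y,\z)+\langle\nabla_{\y}f(\hat\x,\y),\bv\rangle-L\|\bv\|^2,\\
d(\y,\z+\bv)&\ge d(\y,\z)+2L\langle\z-\hat\x,\bv\rangle-L\|\bv\|^2.
\end{aligned}
\end{equation}
The function $V=F+2(p-d)$ satisfies $V\ge p\ge\psi(\y^0)$, and initially $V\le\psi(\y^0)+3\Delta$. We show that every update lowers $V$ by at least $b^2/L$.

An update of $\x$ lowers $V$ by at least $\frac{3L}2\|\x^+-\x\|^2$. If the first test fails, the optimality condition of the projection gives $\dist(\bm0,\nabla_{\x}F(\x^+,\y,\z)+\mathcal N_{\X}(\x^+))\le6b$. Hence $\|\x-\hat\x\|\le7b/L$.

For an update of $\y$, put $\bv=\y^+-\y$. Since $\langle\nabla_{\y}f(\x,\y),\bv\rangle\ge4L\|\bv\|^2$, inequality \eqref{eq:dlower} bounds the change of $V$ by $-\frac32L\|\bv\|^2+14b\|\bv\|\le-L\|\bv\|^2$.

If the second test also fails, the projection defining $\y^+$ gives
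\begin{equation}\label{eq:sy}
s_{\y}(\x',\y^+)\le L\|\x'-\x\|+140b\qquad(\x'\in\X).
\end{equation}
At $\x'=\x(\y^+,\z)$ this is at most $175b$. By \eqref{eq:eb} at $\y^+$ and Assumption~\ref{ass:dual},
\[
\|\hat\x-\x(\z)\|\le\frac{28b}L+\sqrt{\frac2L\Big(\frac{175b}{\tau_{\y}}\Big)^{1/\theta_{\y}}}\le\frac a{4L}.
\]
An update of $\z$ by $\bv=(\x-\z)/10$ therefore changes $V$ by at most
\[
2L\langle\z-\x,\bv\rangle+4L\langle\hat\x-\x(\z),\bv\rangle+5L\|\bv\|^2\le-\tfrac L{20}\|\x-\z\|^2.
\]
This proves the iteration bound. At the output, $s_{\x}\le6b+2(a+b)+28b\le3a$, and $s_{\y}\le141b$ by \eqref{eq:sy}. Assumption~\ref{ass:dual} gives the bound on $\mG_{\y}$.
\end{proof}

Taking $a=\epsilon/3$ proves the upper bound in Theorem~\ref{thm:one}. Under both K\L{} conditions, start from a point with gap at most $8e$ and take $a=\frac13\min\{\tau_{\x}(e/2)^{\theta_{\x}},\sqrt{Le}\}$. The output has gap at most $e/2+e/9\le e$. Since $a^2/L\asymp e/\kappa_{\x}(e)$, the number of queries is $\mO(\kappa_{\x}(e)^{2\theta_{\y}}\kappa_{\y}(e))$. Exchanging the players gives the other entry of $\mK(e)$. Restarting at the accuracies $e=8^j\epsilon$, in decreasing order, proves Theorem~\ref{thm:two}(i) and the upper bound in Theorem~\ref{thm:pl}.

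\subsection{Components of the Hard Instances}\label{sec:blocks}
Let $\sigma(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Put $\sigma_{a,b}(t)=\sigma(\frac{t-a}{b-a})$. Fix $R=10^5$, an even integer $K\ge4$, $\delta=1/(4\sqrt K)$, and an integer $D$ that will be chosen last.

Each player's feasible set is a product of \emph{cells} of two kinds.
\begin{itemize}
\item A \emph{scalar cell} is the simplex $\{\bu\in\R^D_+:\sum_iu_i\le1\}$. Its coordinates form one group.
\item A \emph{race cell} is $\{\bu\in\R_+^{DK/2}:|\bu|\le R\}$, where $|\cdot|$ is the Euclidean norm. Its coordinates form $K/2$ groups of size $D$.
\end{itemize}
Each group contains one \emph{working} coordinate, whose position will be hidden from the algorithm. All functions below depend on the working coordinates only. If the working coordinate of a scalar cell is less than $1$, it can be raised at unit speed along a tangent direction of Euclidean norm at most $\sqrt2$.

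Each cell has a positive \emph{weight}, and we use the norm $\|\bv\|^2=\sum_{\rm cells}\text{weight}\cdot|\bv_{\rm cell}|^2$. Gradients, slopes and rates refer to this norm, which a diagonal rescaling turns into the standard one. On a product of cells of total weight $\mO(1)$, we call a function \emph{regular} if it is $\mO(1)$ in absolute value, its gradient is $\mO(1)$-Lipschitz, and its partial derivative in any cell of weight $w$ has Euclidean norm $\mO(w)$. Its gradient then has norm $\mO(1)$. Applying a fixed locally $C^{1,1}$ function to a bounded number of regular functions preserves regularity.

\subsubsection*{The race}
A race uses two race cells. The \emph{odd} player owns the working coordinates $u_1,u_3,\dots,u_{K-1}$, and the \emph{even} player owns $u_2,u_4,\dots,u_K$. Put $u_0=2$ and $\bar u_j=(u_j-\delta)_+$, and define
\[
m_j=\sum_{k\ge j,\ k\equiv j\ (\mathrm{mod}\ 2)}\bar u_k^2,\qquad w_j=1-\sigma_{1,2}(m_j),\qquad g_j=\sigma_{\frac18,\frac14}(m_j),\qquad d_j=(8u_{j-1}-u_j)_+,
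\]
\[
U_{\rm odd}=\sum_{j\ \rm odd}w_jg_{j-1}d_j^2,\qquad U_{\rm even}=\sum_{j\ge2\ \rm even}w_jg_{j-1}d_j^2,\qquad h=U_{\rm even}-U_{\rm odd}.
\]
Thus each player is penalized for failing to outbid the opponent at the next index, unless that player already has enough mass further ahead. The odd player wants $h$ large and the even player wants it small. With unit weights, $h$ is regular (Lemma~\ref{lem:regular}). Let $\bar h$ be an absolute bound on $|h|$.

\begin{lemma}[A player who is not ahead can advance]\label{lem:race}
Give both cells weight one. If $h\ge1$, the even player can decrease $h$ at rate at least $c$ without decreasing $u_K$. If $h\le2$ and $u_K\le1/2$, the odd player can increase $h$ at rate at least $c$.
\end{lemma}
\begin{proof}
We use repeatedly that $|\bu_I|\le2$ whenever $I\subseteq\{1,\dots,K\}$ and $\sum_{j\in I}\bar u_j^2<2$.

Suppose first that $u_K\le1/2$. Let $j_0<K$ be the largest index with $\sum_{k\ge j_0}\bar u_k^2\ge1$. Then $w_j=1$ for $j>j_0$. In each parity, the indices with $g_j<1$ contribute less than $1/4$ to this sum, so $\sum_{j=j_0}^{K-1}g_ju_j^2\ge1/4$. Since $d_j+u_j\ge8u_{j-1}$, the triangle inequality gives
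\[
(U_{\rm odd}+U_{\rm even})^{1/2}\ge8\Big(\sum_{j=j_0}^{K-1}g_ju_j^2\Big)^{1/2}-\Big(\sum_{j>j_0}u_j^2\Big)^{1/2}\ge2.
\]
Let $U$ be the penalty of the player named in the statement, and $U'$ that of the opponent. In both cases of the lemma we now have $U\ge1$ and $U'\le U+2$. We must decrease $U-U'$.

Set $v_j=w_jg_{j-1}d_j$ on this player's working coordinates, and $v_j=0$ elsewhere. In these coordinates $\partial_jU\le-2v_j$ and $\partial_jU'\ge0$. So $U-U'$ decreases at rate at least $2|\bv|$ along $\bv/|\bv|$. Moreover $1\le U=\sum_jv_jd_j\le8(R+2)|\bv|$. This finishes the proof if the player's cell has norm less than $R$.

Otherwise, let $J$ consist of the player's nonworking coordinates and of those working coordinates with $m_j\ge2$. The player's last working coordinate is not in $J$, because $U>0$. We have $|\bu_J|^2\ge R^2-4\ge R^2/2$. Hence
\[
\bv/|\bv|-(2/R)\bu_J
\]
is a tangent direction of norm at most $3$, and it does not decrease $u_K$. For a working index $j\in J$ we have $w_j=0$ and $g_j=1$, both with zero gradient. Therefore $\langle\nabla U,\bu_J\rangle=0$, and
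\[
\langle\nabla U',\bu_J\rangle=2\sum_{j\in J\ \rm working}w_{j+1}d_{j+1}(d_{j+1}+u_{j+1})\le3U'+4.
\]
If the sum is zero, we are done. If not, the largest working index $j^*\in J$ satisfies $m_{j^*+1}<2$. The vector $\bv$ is supported on indices $j\ge j^*+2$ of the player's parity, and the $d_j$ at those indices have norm at most $16$. Thus $|\bv|\ge1/16$, $U\le256$ and $U'\le258$. The derivative of $U-U'$ along the displayed direction is at most $-1/8+1556/R<-1/10$.
\end{proof}

\subsubsection*{The ladder}
A ladder has a \emph{climber}, a \emph{guard}, and two size parameters $N\ge1$ and even $n\ge2$. It consists of:
\begin{itemize}
\item \emph{rungs} $\xi_1,\dots,\xi_N$, held by the climber in scalar cells of weight $1/N$;
\item \emph{keys} $\bm\zeta_i=(\zeta_{i1},\dots,\zeta_{in})$ for $i\le N$, held by the guard in scalar cells of weight $1/(Nn)$;
\item races $h_1,\dots,h_N$ with cells of weight $1/N$, in which the climber is the odd player.
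\end{itemize}
Let $\pi(t)=(2t-1)_+^2$ and $\chi=\sigma_{\frac34,1}$, so that $\chi'\le3\pi'$ on $[0,1]$. For $\bm t\in[0,1]^k$, put $S(\bm t)=\frac1k\sum_{j=1}^k\chi(t_{j-1})t_j$ with $t_0=1$. The function $S$ is nondecreasing, and its derivative in the first coordinate that is less than $1$ is at least $1/k$. We measure the climber's remaining work by
\[
q=\frac1N\sum_{i=1}^N(1-\pi(\xi_i))\quad\text{and}\quad P=1-S(\bm\xi).
\]
Since $1-t\le1-\pi(t)\le4(1-t)$ and $1-\chi(t)\le6(1-t)$ on $[0,1]$, we have $q/4\le P\le7q$.

The ladder also takes three nonnegative regular \emph{controls} $\lambda,\rho,\mu$, which depend only on the rungs of this and other ladders. We require that $\rho$ and $\mu$ do not depend on this ladder's rungs, that $|\partial_{\xi_j}\lambda|\le6\pi'(\xi_j)$, and that $\rho>0$ only where $\lambda\ge1$. Writing $u_K^{(k)}$ for the last coordinate of race $k$, define
\begin{align*}
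a_i&=1-\mu-\chi(\xi_i)-\sum_{j<i}(1-\chi(\xi_j)),&
\Lambda&=\lambda+\sigma\Big(\sum_{k=1}^N\sigma_{\frac14,\frac12}(u_K^{(k)})\Big),\\
o_i&=\sigma_{\frac12,1}(S(\bm\zeta_i)+\Lambda),&
G&=\sum_{i=1}^N\big(\sigma_{\frac12,\frac34}(a_i)-S(\bm\zeta_i)-\Lambda\big)_+^2.
\end{align*}
Since $a_i+a_j\le1$ for $i\ne j$, at most one $a_i$ exceeds $1/2$, and so $G\le1$. Here $a_i$ selects the next rung, and $o_i$ opens it once its key has been found. The control $\lambda$ opens rungs without keys, $\mu$ locks the ladder, and $\rho$ will switch off its races.

For a small absolute constant $\gamma\le1/128$, let
\[
A=q-\frac\gamma N\sum_{i=1}^N\chi(a_i)\big(1-(1-\xi_i)o_i\big),\qquad A^\star=q-\frac\gamma N\sum_{i=1}^N\chi(a_i)\xi_i.
\]
Finally, put $e_0=\gamma^2G$, $e_k=(h_k-1-\rho)_+^2$ for $1\le k\le N$, and $h_{N+1}=0$, and let
\[
E=\frac1N\sum_{k=1}^Ne_k,\qquad Z=\frac1N\sum_{k=0}^Ne_k(1+\bar h+h_{k+1}).
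\]
Then $Z\ge E$ and $Z\asymp E+G/N$. The climber wants $A$ small and $Z$ large, and the guard wants the opposite. The functions $q,P,A,A^\star,Z$ are regular (Lemma~\ref{lem:regular}).

\begin{lemma}[Properties of the ladder]\label{lem:ladder}
The following hold if $\gamma$ is small enough.
\begin{enumerate}[label=(\roman*)]
\item We have $q/2\le A\le A^\star\le q$ and $A^\star-A\lesssim Z$. Raising a control does not decrease $A$ or increase $Z$. If $\lambda\ge1$, then $A=A^\star$, and $G$ and $\nabla G$ vanish.
\item For every $j$, we have $\partial_{\xi_j}A\le0$ and $|\partial_{\xi_j}Z|\le\gamma|\partial_{\xi_j}A|$.
\item {\rm(Climber)} Suppose $q>0$ and $\mu=0$, and let $\xi_i$ be the first rung that is less than $1$. At least one of the following holds, and {\rm(a)} holds if $\lambda\ge1$:
\begin{enumerate}[label={\rm(\alph*)}]
\item $|\partial_{\xi_i}A|\gtrsim1/N$;
\item the climber can increase $Z$ at rate $\gtrsim N^{-1/2}$ by moving in one race, leaving $A$ unchanged;
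\item $E\ge1$.
\end{enumerate}
\item {\rm(Guard)} Without decreasing $A$, the guard can decrease $Z$ at rate $\gtrsim\sqrt E$ by moving in the races, and at rate $\gtrsim\sqrt{G/(Nn)}$ by moving in a key.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\chi(a_i)>0$, then $\xi_i<7/8$, so $1-\pi(\xi_i)\ge7/16$. This gives $A\ge q/2$. In the same case $\sigma_{\frac12,\frac34}(a_i)=1$. Since $1-o_i\le12(1-S(\bm\zeta_i)-\Lambda)_+^2$,
\[
0\le A^\star-A=\frac\gamma N\sum_i\chi(a_i)(1-\xi_i)(1-o_i)\le\frac{12\gamma G}N\lesssim Z.
\]
The remaining claims follow directly from the formulas.

(ii) Both $|\partial_{\xi_j}a_i|$ and $|\partial_{\xi_j}\Lambda|$ are at most $6\pi'(\xi_j)$, and at most one index $i$ contributes to $A$ and $G$. Hence, with $C$ independent of $\gamma$,
\begin{equation}\label{eq:rung}
-N\partial_{\xi_j}A\ge(1-C\gamma)\pi'(\xi_j)+\gamma\chi(a_j)o_j,\qquad N|\partial_{\xi_j}Z|\le C\gamma^2\pi'(\xi_j).
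\end{equation}
It suffices to take $C\gamma\le1/2$.

(iii) If $\xi_i\ge3/4$, then $\pi'(\xi_i)\ge2$ and (a) follows from \eqref{eq:rung}. Otherwise $a_i=1$. If also $S(\bm\zeta_i)+\Lambda\ge3/4$, then $o_i\ge1/2$ and (a) follows again. In the remaining case, $G\ge1/16$ and $\Lambda<1$. Thus $\rho=0$, and $u_K^{(k)}<1/2$ for every $k$. If all $h_k>2$, then (c) holds. If not, the first $k$ with $h_k\le2$ has $e_{k-1}\ge\gamma^2/16$, so $\partial Z/\partial h_k\gtrsim1/N$. By Lemma~\ref{lem:race}, the climber can increase $h_k$ at rate $\gtrsim\sqrt N$ in the weighted norm. This gives (b).

(iv) Suppose $E>0$. In every race with $e_k>0$, move along the direction of Lemma~\ref{lem:race} multiplied by $\sqrt{e_k}$. The combined direction has norm at most $\sqrt E$. No $h_k$ increases and $\Lambda$ does not decrease. So $A$ does not decrease, and the derivative of $Z$ is at most $-cE$.

Suppose $G>0$, and let $i$ be the contributing index. Then $S(\bm\zeta_i)<1$. Raise the first coordinate of $\bm\zeta_i$ that is less than $1$. This direction has norm at most $\sqrt{2/(Nn)}$ and does not decrease $A$. The derivative of $Z$ along it is at most $-2\gamma^2\sqrt G/(Nn)$.
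\end{proof}

\subsection{Proof for Two-Sided K\L{} Problems}\label{sec:twosided}
The instance has $M$ stages. Each stage contains a ladder of size $(N,n)$ climbed by $\x$, and a ladder of size $(N',n')$ climbed by $\y$. Quantities of the second ladder carry a prime. Each stage also contains a race $H$ with unit weights, odd player $\x$ and last coordinate $u_K$. We omit the stage index $\ell$ when it is clear. With $q_0=q_0'=0$, the controls in stage $\ell$ are
\begin{gather*}
\lambda=\lambda'=2-\sigma_{\frac12,\frac34}(q)-\sigma_{\frac12,\frac34}(q'),\qquad
\mu=\sigma_{\frac18,\frac14}(q_{\ell-1}),\qquad\mu'=\sigma_{\frac18,\frac14}(q'_{\ell-1}),\\
\rho=(\bar h+2)\big(1-\sigma_{\frac18,\frac14}(q')\big),\qquad\rho'=(\bar h+2)\big(1-\sigma_{\frac18,\frac14}(q)\big).
\end{gather*}
They meet the requirements of Section~\ref{sec:blocks}. Define
\begin{align*}
\Gamma_\ell&=\big(P'-\sigma_{\frac14,\frac12}(q)\big)_+^2+Z+(H-1-\rho)_+^2,\\
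\Gamma'_\ell&=\Big(P-\sigma_{\frac14,\frac12}(q')\big(1-\sigma_{\frac14,\frac12}(u_K)\big)\Big)_+^2+Z'+(2-H-\rho')_+^2.
\end{align*}
These are regular functions of the cells of stages $\ell-1$ and $\ell$. Now multiply every weight in stage $\ell$ by $4^{-\ell}$, so that $\X$ and $\Y$ have diameter $\mO(1)$, and put
\[
\alpha=\sum_{\ell=1}^M4^{-\ell}A_\ell^2,\qquad\alpha^\star=\sum_{\ell=1}^M4^{-\ell}(A^\star_\ell)^2,\qquad\Gamma=\sum_{\ell=1}^M4^{-\ell}\Gamma_\ell.
\]
Define $\alpha'$, $\alpha'^\star$ and $\Gamma'$ in the same way. Note that $\alpha^\star$ depends only on $\x$, and $\alpha'^\star$ only on $\y$. The hard function is
\begin{equation}\label{eq:hard}
f=\frac{\alpha\Gamma'-\alpha'\Gamma}{\Gamma+\Gamma'},
\end{equation}
with $f=0$ where the denominator vanishes.

\begin{proposition}[Two-sided K\L{} estimate]\label{prop:hard}
The function \eqref{eq:hard} has the following properties.
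\begin{enumerate}[label=(\roman*)]
\item It is regular.
\item We have $\phi=\alpha^\star$ and $\psi=-\alpha'^\star$. A player attains the corresponding value by setting all of that player's rungs to $1$.
\item For every $\theta\in[1/2,1]$, on all of $\X\times\Y$,
\[
\mG_{\y}^{2\theta}\lesssim\max\{N',nN^{1-2\theta}\}\,s_{\y}^2,\qquad\mG_{\x}^{2\theta}\lesssim\max\{N,n'(N')^{1-2\theta}\}\,s_{\x}^2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) In each stage, with gradients taken before the weights are rescaled,
\begin{equation}\label{eq:size}
\Gamma_\ell\lesssim q'^2,\quad\|\nabla\Gamma_\ell\|\lesssim q',\quad\Gamma'_\ell\lesssim q^2,\quad\|\nabla\Gamma'_\ell\|\lesssim q,\quad\Gamma_\ell+\Gamma'_\ell\ge\frac{q^2+q'^2}{32}.
\end{equation}
For $q'>1/8$, the first two bounds follow from regularity. For $q'\le1/8$, the last two summands of $\Gamma_\ell$ vanish together with their gradients, and $P'\le7q'$. The next two bounds are analogous. For the last, if $q,q'\ge1/4$, then $\rho=\rho'=0$, and the summands containing $H$ add up to at least $1/2$. If $q<1/4$ and $q\le q'$, then $\Gamma_\ell\ge P'^2\ge q'^2/16$. The remaining case is symmetric.

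Put $W=\Gamma+\Gamma'$. By \eqref{eq:size}, $W\asymp\alpha+\alpha'$, and $W$ vanishes only where all rungs equal $1$. Let $\bv_\ell$ be the part of a direction $\bv$ in stages $\ell-1$ and $\ell$. Along $\bv$, each of $\alpha,\alpha',\Gamma,\Gamma'$ has second derivative at most $C\sum_\ell\|\bv_\ell\|^2\lesssim\|\bv\|^2$ in absolute value. Its first derivative is bounded by
\[
C\sum_\ell2^{-\ell}(q_\ell+q'_\ell)\|\bv_\ell\|\lesssim\sqrt W\,\|\bv\|.
\]
As a function of $(\alpha,\alpha',\Gamma,\Gamma')$, the quotient \eqref{eq:hard} has first derivatives $\mO(1)$ and second derivatives $\mO(1/W)$. The chain rule shows that $f$ is regular on the interior of $\X\times\Y$. Since $|f|\lesssim W$, it is continuous up to the boundary, and regularity extends there.

(ii) The value $f$ is a convex combination of $\alpha$ and $-\alpha'$, so $f\le\alpha\le\alpha^\star$. If all rungs of $\y$ equal $1$, then $\Gamma=0$ and $\lambda\ge1$ in every stage, so $f=\alpha^\star$. The argument for $\psi$ is the same.

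(iii) Both gaps vanish where $W=0$, so assume $W>0$. Put $\nu=\Gamma'/W$, $\nu'=\Gamma/W$ and $\omega=(\alpha+\alpha')/W\in[c,32]$. By (ii) and Lemma~\ref{lem:ladder}(i),
\begin{equation}\label{eq:gap}
\mG_{\y}=\alpha^\star-\alpha+\omega\Gamma\lesssim\Gamma.
\end{equation}
Differentiating \eqref{eq:hard} gives
\begin{equation}\label{eq:df}
df=\nu\,d\alpha-\nu'd\alpha'-\omega\nu\,d\Gamma+\omega\nu'd\Gamma'.
\end{equation}
Let $2^{-\ell}r_\ell$ be the slope of $\y$ within the cells of stage $\ell$, so that $s_{\y}^2=\sum_\ell4^{-\ell}r_\ell^2$. We bound $r_\ell$ from below by three kinds of moves.

\emph{Moves as climber.} Suppose $q'>0$, and raise the first rung $\xi'_i<1$ of stage $\ell$. Then $q'$ does not increase. So $\lambda$ and $\rho$ do not decrease, and the control $\mu'$ of the next stage does not increase. By Lemma~\ref{lem:ladder}(i)--(ii), every resulting contribution to \eqref{eq:df} is nonnegative, except possibly that of $Z'_\ell$. That contribution is zero if $q'\le1/2$, because then $\lambda\ge1$. If $q'>1/2$, then $A'\ge1/4\ge\omega\gamma$, so it cancels at most half of the contribution of $A'_\ell$. Thus
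\[
4^\ell\,\partial_{\xi'_i}f\ge\nu'A'|\partial_{\xi'_i}A'|+\frac{2\omega\nu}{N'}\big(P'-\sigma_{\frac14,\frac12}(q)\big)_+.
\]
The move in Lemma~\ref{lem:ladder}(iii)(b), applied to the primed ladder, affects \eqref{eq:df} only through $Z'_\ell$. Dividing by the norms of these directions, we obtain
\begin{align}
N'r_\ell^2&\gtrsim\nu^2\big(P'-\sigma_{\frac14,\frac12}(q)\big)_+^2,\label{eq:m1}\\
N'r_\ell^2&\gtrsim\nu'^2q'^2\quad\text{if (a) or (b) holds in the primed ladder}.\label{eq:m2}
\end{align}
Both inequalities are trivial when $q'=0$.

\emph{Moves as guard.} The moves of Lemma~\ref{lem:ladder}(iv) in the unprimed ladder affect \eqref{eq:df} only through $A_\ell$ and $Z_\ell$, and both changes favor $\y$. Hence
\begin{equation}\label{eq:m3}
r_\ell^2\gtrsim\nu^2\big(E+G/(Nn)\big).
\end{equation}

\emph{Moves in $H$.} If $H>1$, Lemma~\ref{lem:race} lets $\y$ decrease $H$ without decreasing $u_K$. This does not decrease $\Gamma'$, and it leaves $\alpha,\alpha'$ unchanged. Hence
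\begin{equation}\label{eq:m4}
r_\ell^2\gtrsim\nu^2(H-1-\rho)_+^2.
\end{equation}

Let $c_0\le1/2$ be a small absolute constant. We distinguish two cases.

\emph{Case $\nu\ge c_0$.} Let $\Gamma^{\rm s}$ be the part of $\Gamma$ that comes from the terms $k=0$ of the functions $Z_\ell$, and let $\Gamma^{\rm f}=\Gamma-\Gamma^{\rm s}$. By \eqref{eq:m1}, \eqref{eq:m3} and \eqref{eq:m4},
\[
\Gamma^{\rm f}\lesssim\min\{1,N's_{\y}^2\},\qquad\Gamma^{\rm s}\lesssim\min\{1/N,ns_{\y}^2\}.
\]
Therefore $\Gamma^{2\theta}\lesssim\Gamma^{\rm f}+N^{1-2\theta}\Gamma^{\rm s}\lesssim\max\{N',nN^{1-2\theta}\}s_{\y}^2$.

\emph{Case $\nu<c_0$.} Now $\nu'\ge1/2$. Let $\ell_0$ be the first stage with $q'>1/8$, or $\ell_0=M+1$ if there is none. All stages up to and including $\ell_0$ have $\mu'=0$. The stages $\ell<\ell_0$ also have $\lambda\ge1$, so \eqref{eq:size} and \eqref{eq:m2} give $\Gamma_\ell\lesssim N'r_\ell^2$ for them. If $\ell_0\le M$, the remaining stages contribute $\mO(4^{-\ell_0})$ to $\Gamma$, and we apply Lemma~\ref{lem:ladder}(iii) to the primed ladder of stage $\ell_0$. Under (a) or (b), inequality \eqref{eq:m2} gives $4^{-\ell_0}\lesssim N's_{\y}^2$. Under (c), we have $4^{-\ell_0}\le\Gamma'\le2c_0\Gamma$, so for small $c_0$ the remaining stages contribute at most $\Gamma/2$. In every case, $\Gamma^{2\theta}\lesssim\Gamma\lesssim N's_{\y}^2$.

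Together with \eqref{eq:gap}, this proves the estimate for $\y$. The proof for $\x$ exchanges primed and unprimed quantities, with one difference: the analogue of \eqref{eq:m4} requires $u_K\le1/2$. If $u_K>1/2$, however, the first summand of $\Gamma'_\ell$ equals $P^2\gtrsim q^2\gtrsim\Gamma'_\ell$. The analogue of \eqref{eq:m1} then bounds all of $\Gamma'_\ell$.
\end{proof}

It remains to show that $f$ reveals its working coordinates slowly. The argument adapts the randomized chain technique of \citet{woodworth2016} and \citet{carmon2020}. Let
\[
T_0=\lfloor\min\{Nn,N'n'\}/8\rfloor,\qquad T=MT_0.
\]
Assume $T_0\ge1$ and choose $K\ge T$. We give each working coordinate a \emph{level}. The coordinate $u_j$ of any race has level $j$. In stage $\ell$, the coordinates $\xi_i$ and $\zeta_{ij}$ have levels
\[
(\ell-1)T_0+\min\{in/2,\ T_0+1\}\quad\text{and}\quad(\ell-1)T_0+\min\{(i-1)n/2+j,\ T_0+1\},
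\]
respectively, and likewise in the primed ladder. Let $\Omega_t$ be the relatively open subset of $\X\times\Y$ on which the working coordinates of level $t$ are less than $1/4$ and those of higher level are less than $\delta$. Let $f_t$ be obtained from $f$ by replacing the working coordinates of level greater than $t$ with zero.

\begin{lemma}[One level per query]\label{lem:hide}
For $1\le t\le T$, we have $f=f_t$ and $q_M,q'_M\ge3/4$ on $\Omega_t$. If $D$ is large enough, then for every algorithm that makes fewer than $T$ queries, there is a placement of the working coordinates for which its output lies in $\bigcup_{t\le T}\Omega_t$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Write $t=(\ell-1)T_0+k$ with $1\le k\le T_0$, and consider a point of $\Omega_t$. In every race, $\bar u_j=0$ for $j>t$ and $g_j=0$ for $j\ge t$, so the race does not depend on $u_j$ for $j>t$. Also $u_K<1/4$ in every race.

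The rungs and keys of stages before $\ell$ have level at most $t$. In stage $\ell$ and later stages, at most a quarter of the rungs of any ladder have level below $t$. In these stages, therefore, $q,q'\ge3/4$, $\Lambda=\Lambda'=0$, and the summands containing $P$ and $P'$ vanish. The stages after $\ell$ have $\mu=\mu'=1$, so none of their rungs or keys affects $f$ on $\Omega_t$.

Consider the unprimed ladder of stage $\ell$; the primed one is identical. Put $i_0=\lceil2k/n\rceil$. For $i\ge i_0$ we have $\pi(\xi_i)=\chi(\xi_i)=0$, and hence $a_i\le0$ for $i>i_0$. If $i\le i_0$ and $\zeta_{ij}$ has level greater than $t$, then $j\ge2$ and $\chi(\zeta_{i,j-1})=\chi(\zeta_{ij})=0$. So $S(\bm\zeta_i)$ does not depend on $\zeta_{ij}$. Finally, the terms $j>n/2$ of $S(\bm\zeta_{i_0})$ vanish, so $o_{i_0}=0$ and $f$ does not depend on $\xi_{i_0}$. This proves the first claim.

Now place the working coordinates independently and uniformly in their groups. Treat the output as one more query, and run the algorithm with its $t$-th query answered by $f_t$. In this run, the $t$-th query is independent of the positions of all coordinates of level at least $t$. At a feasible point, each group has at most $R^2/\delta^2$ entries of size at least $\delta$. A given coordinate of level at least $t$ thus reaches $\delta$ at the $t$-th query with probability at most $R^2/(\delta^2D)$. For large $D$, a union bound shows that with probability at least $9/10$, the $t$-th query lies in $\Omega_t$ for every $t$. Since $\Omega_t$ is relatively open, $f$ and $f_t$ have the same values and gradients there. On this event the run therefore coincides with the run on $f$. Averaging over placements completes the proof.
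\end{proof}

We use the following rescaling. If $\nabla f$ is $L_0$-Lipschitz with $L_0$ absolute, and $B>0$, then
\begin{equation}\label{eq:scale}
\tilde f(\cdot)=Bf\big(\sqrt{L/(L_0B)}\;\cdot\,\big)
\end{equation}
has an $L$-Lipschitz gradient. Gaps are multiplied by $B$, squared slopes by $LB/L_0$, and diameters by $\sqrt{L_0B/L}$. So an estimate $\mG_{\y}^{2\theta}\lesssim Qs_{\y}^2$ for $f$ gives the K\L{} condition with constant $\tau$ for $\tilde f$ whenever $Q\le cL\tau^{-2}B^{1-2\theta}$. The same holds for $\x$.

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Take $M=1$, $B=16\epsilon$, and, for a small absolute constant $c$,
\[
N=\lfloor c\kappa_{\x}(\epsilon)\rfloor,\quad N'=\lfloor c\kappa_{\y}(\epsilon)\rfloor,\quad n=2\lceil N'N^{2\theta_{\y}-1}\rceil,\quad n'=2\lceil N(N')^{2\theta_{\x}-1}\rceil.
\]
By Proposition~\ref{prop:hard}(iii), $\tilde f$ satisfies Assumptions~\ref{ass:dual} and~\ref{ass:primal}. Its duality gap is $4\epsilon((A^\star)^2+(A'^\star)^2)$. This is at most $8\epsilon$ everywhere, and at least $9\epsilon/8$ where $q,q'\ge3/4$. By Lemma~\ref{lem:hide}, the complexity is at least $T\gtrsim\min\{N^{2\theta_{\y}}N',N(N')^{2\theta_{\x}}\}\gtrsim\mK(\epsilon)$.
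\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pl}]
Take $N=\lfloor c\kappa_{\x}\rfloor$, $N'=\lfloor c\kappa_{\y}\rfloor$, $n=2N'$, $n'=2N$, $B=\Delta$ and $M=\lfloor\log_4(\Delta/(8\epsilon))\rfloor$. Both P\L{} conditions hold, and the duality gap is at most $2\Delta/3$ everywhere. Where $q_M\ge3/4$, it is at least $\frac9{64}4^{-M}\Delta>\epsilon$. Lemma~\ref{lem:hide} gives the lower bound $T\gtrsim\kappa_{\x}\kappa_{\y}\log(\Delta/\epsilon)$ on compact sets. Appendix~\ref{app:unconstrained} removes the constraints.
\end{proof}

\subsection{Proof for One-Sided K\L{} Problems}\label{sec:onesided}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
Use a single ladder with climber $\x$, guard $\y$ and zero controls, and let $f=A-Z$. This function is regular. Since $f\le A^\star(\x)$, Lemma~\ref{lem:ladder}(i) gives $\mG_{\y}\lesssim E+G/N$. Lemma~\ref{lem:ladder}(iv) gives $s_{\y}^2\gtrsim E+G/(Nn)$. As $E\lesssim1$ and $G\le1$, it follows that
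\[
\mG_{\y}^{2\theta}\lesssim\max\{1,nN^{1-2\theta}\}\,s_{\y}^2.
\]
At any point with $q>0$, apply Lemma~\ref{lem:ladder}(iii). Alternative (a), together with part (ii), gives $s_{\x}^2\gtrsim1/N$, and so does alternative (b). Alternative (c) gives $s_{\y}^2\gtrsim1$. Thus $\max\{s_{\x}^2,s_{\y}^2\}\gtrsim1/N$ whenever $q>0$.

Apply \eqref{eq:scale} with $B$ a small constant multiple of $\Delta$, so that $\max\tilde f-\min\tilde f\le\Delta$. For a small absolute constant $c$, take
\[
N=\lfloor cL\Delta/\epsilon^2\rfloor,\qquad n=2\lceil c\kappa_{\y}(\Delta)N^{2\theta-1}\rceil.
\]
Then $\tilde f$ satisfies Assumption~\ref{ass:dual}, and no point with $q>0$ is an $\epsilon$-GS. The proof of Lemma~\ref{lem:hide} applies to this single ladder with $T=T_0=\lfloor Nn/8\rfloor$. The complexity is therefore at least
\[
T\gtrsim\kappa_{\y}(\Delta)N^{2\theta}\asymp L^{1+2\theta}\Delta\tau^{-2}\epsilon^{-4\theta}.\qedhere
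\]
\end{proof}

\section{Optimality of Existing Algorithms}\label{sec:existing}
For $\theta\ge1/2$, the exponent $(4\theta-2)_++2$ in the one-sided rates of \citet{lizhuso2025} and \citet{zheng2023,zheng2025} equals $4\theta$. By Theorem~\ref{thm:one}, no first-order method improves it, whether through extrapolation, nested loops or randomization. This contrasts with dual concavity. A concave dual problem on a bounded set satisfies Assumption~\ref{ass:dual} with $\theta=1$, and smoothed GDA has the rate $\epsilon^{-4}$ in that case \citep{zhang2020}. Concavity permits an improvement to $\epsilon^{-5/2}$, whereas gradient dominance alone permits none.

For two-sided P\L{} problems, Theorem~\ref{thm:pl} shows that the method of \citet{chen2022} is optimal up to a logarithmic factor. It also separates this class from strongly convex-strongly concave problems, whose complexity is $\Theta(\sqrt{\kappa_{\x}\kappa_{\y}}\log(1/\epsilon))$ \citep{zhang2022,kovalev2022}.

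Finally, take $\theta_{\x}=\theta_{\y}=1$. Every C-C problem on bounded sets belongs to this class, whose complexity is $\Theta(\epsilon^{-3})$ by Theorem~\ref{thm:two}. Hence an analysis that uses only smoothness and two-sided gradient dominance cannot recover the C-C rate $\epsilon^{-1}$, or any rate better than $\epsilon^{-3}$.

\section{Conclusion}\label{sec:conclusion}
We have determined the first-order complexity of smooth minimax optimization under one-sided and two-sided K\L{} conditions with exponents in $[1/2,1]$. The cost of reducing the duality gap by a constant factor is obtained by composing the two players' K\L{} inequalities in the cheaper order, and smoothing one player attains it. As usual for dimension-free lower bounds, the dimension of our instances grows with the number of queries. We have not addressed stochastic gradients, or the mixed class in which one player's problem is convex and the other's satisfies a K\L{} condition.

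\appendix
\section{Smoothness of the Components}
\begin{lemma}\label{lem:regular}
A race $h$ with unit weights is regular. The functions $q,P,A,A^\star,Z$ of a ladder are regular. The constants do not depend on $K$, $D$, $N$ or $n$.
\end{lemma}
\begin{proof}
We restrict to a segment with direction $\bv$ and denote derivatives along it by dots. All first derivatives are absolutely continuous, so it suffices to bound second derivatives almost everywhere.

For the race, each $m_j$ has gradient of norm at most $2R$, and this gradient is $2$-Lipschitz. So the coefficients $c_j=w_jg_{j-1}$ satisfy $|c_j|\le1$, $|\dot c_j|\lesssim|\bv|$ and $|\ddot c_j|\lesssim|\bv|^2$, uniformly in $j$. Also $\sum_jd_j^2\lesssim1$ and $\sum_j\dot d_j^{\,2}\le81|\bv|^2$. By the Cauchy--Schwarz inequality, $|h|\lesssim1$, $|\dot h|\lesssim|\bv|$, and
\[
|\ddot h|\le\sum_j\big(|\ddot c_j|d_j^2+4|\dot c_j|d_j|\dot d_j|+2\dot d_j^{\,2}\big)\lesssim|\bv|^2.
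\]

Next, $q$, $P$ and the part $k\ge1$ of $Z$ are averages of $N$ terms. Each term is a uniformly $C^{1,1}$ function of $\rho$ and of at most four cells of weight $1/N$, and each cell occurs directly in at most two terms. Summing the derivative bounds of the terms shows that these averages are regular.

For the remaining terms, call $g$ \emph{$N$-regular} if $|g|\lesssim1$, $|\dot g|\lesssim\sqrt N\|\bv\|$, $|\ddot g|\lesssim N\|\bv\|^2$, and its partial derivative in any cell of weight $w$ is $\mO(Nw)$. This property is preserved by fixed locally $C^{1,1}$ compositions, and it implies that $g/N$ is regular. The controls and the functions $\xi_i$, $h_k$ and $S(\bm\zeta_i)$ are $N$-regular.

The functions $\sigma_{\frac12,\frac34}(a_i)$ and $\chi(a_i)$ vanish with their gradients unless $a_i>1/2$. In that region, the inequality $(\sigma')^2\le12\sigma(1-\sigma)$ gives
\[
\sum_{j<i}\chi'(\xi_j)^2\lesssim\sum_{j<i}(1-\chi(\xi_j))\le1.
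\]
Hence $|\dot a_i|\lesssim\sqrt N\|\bv\|$ there, while $|\ddot a_i|\lesssim N\|\bv\|^2$ everywhere. So both functions are $N$-regular. The same argument, in the region where $\sum_k\sigma_{\frac14,\frac12}(u_K^{(k)})<1$, shows that $\Lambda$ is $N$-regular.

Consequently, each summand of $G$, $N(q-A)$ and $N(q-A^\star)$ is $N$-regular. At any point, at most one summand has a nonzero value or gradient, so comparing gradients at two points involves at most two summands. The three sums are therefore $N$-regular, and so is $e_0(1+\bar h+h_1)$. This proves that $A$, $A^\star$ and $Z$ are regular.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl} without Constraints}\label{app:unconstrained}
Let $f$ be the function \eqref{eq:hard} with the parameters used in the proof of Theorem~\ref{thm:pl}, before rescaling. For a large absolute constant $r\ge2L_0$, define on the whole space
\[
\bar f(\z,\bv)=\min_{\x\in\X}\max_{\y\in\Y}\Big\{f(\x,\y)+\frac r2\|\x-\z\|^2-\frac r2\|\y-\bv\|^2\Big\}.
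\]
This is the saddle envelope \citep{attouch1983,grimmer2023}. It is the value of the doubly smoothed problem used by \citet{zheng2023,zheng2025}.

\emph{Smoothness.} The saddle operator of the inner problem is $(r-L_0)$-strongly monotone. So its solution $(\hat\x,\hat\y)$ is unique and $2$-Lipschitz in $(\z,\bv)$. Comparing the saddle inequalities at nearby parameters gives $\nabla\bar f=(r(\z-\hat\x),\,r(\hat\y-\bv))$, which is $3r$-Lipschitz.

\emph{The P\L{} conditions.} The optimality condition for $\hat\y$ gives $s_{\y}(\hat\x,\hat\y)\le\|\nabla_{\bv}\bar f\|$. For every $\bv'$, we have $\bar f(\z,\bv')\le\phi(\hat\x)+\frac r2\|\hat\x-\z\|^2$. By Proposition~\ref{prop:hard}(iii),
\[
\sup_{\bv'}\bar f(\z,\bv')-\bar f(\z,\bv)\le\mG_{\y}(\hat\x,\hat\y)+\frac r2\|\hat\y-\bv\|^2\lesssim N'\|\nabla_{\bv}\bar f(\z,\bv)\|^2.
\]
The supremum is attained, since $\Y$ is compact and so $-\bar f(\z,\cdot)$ is coercive. The condition for $\z$ is symmetric.

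\emph{The duality gap.} The origin is feasible for $f$, so the duality gap of $\bar f$ at the origin is at most $\phi(\bm0)-\psi(\bm0)\le2/3$. Let $\x^\star$ and $\y^\star$ have all rungs equal to $1$. By Proposition~\ref{prop:hard}(ii), the duality gap of $\bar f$ at $(\z,\bv)$ is at least
\begin{equation}\label{eq:envgap}
\bar f(\z,\y^\star)-\bar f(\x^\star,\bv)\ge\min_{\x\in\X}\Big\{\alpha^\star(\x)+\frac r2\|\x-\z\|^2\Big\}\ge\alpha^\star(\tilde\x),
\end{equation}
where $\tilde\x$ attains the minimum.

\emph{One level per query.} We have $\hat\x=\proj_{\X}(\z-\nabla_{\x}f(\hat\x,\hat\y)/r)$, and the projection acts cell by cell. Since $f$ is regular, every coordinate of $\hat\x$ differs from that of $\proj_{\X}(\z)$ by at most $C/r\le1/8$. The same bound holds for $\tilde\x$, and for $\hat\y$ relative to $\proj_{\Y}(\bv)$. It also holds when $f$ is replaced with $f_t$.

Place the working coordinates at random as in Lemma~\ref{lem:hide}, treat the output as one more query, and answer the $t$-th query using the envelope of $f_t$. The projection of that query onto $\X\times\Y$ is independent of the positions of level at least $t$. The inner solution for $f_t$ is independent of the positions of level greater than $t$. For large $D$, a union bound shows that with probability at least $9/10$, for every $t$, the corresponding working coordinates of these two points are all less than $\delta$.

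On this event, the level-$t$ coordinates of the inner solution are less than $\delta+1/8\le1/4$, so that solution lies in $\Omega_t$. It therefore satisfies the inner optimality conditions for $f$ as well, and the two envelopes return the same value and gradient. Thus the run coincides with the run on $\bar f$. If the algorithm makes fewer than $T$ queries, then at its output every rung of $\tilde\x$ of level at least $T$ is less than $1/4$. Hence $q_M(\tilde\x)\ge3/4$, and \eqref{eq:envgap} is at least $\frac9{64}4^{-M}$.

Averaging over placements and applying the rescaling \eqref{eq:scale} to $\bar f$, with $B=\Delta$ and with $3r$ in place of $L_0$, gives the lower bound $T\gtrsim\kappa_{\x}\kappa_{\y}\log(\Delta/\epsilon)$ for unconstrained problems. \qed

\end{document}
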